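# Algebraic Multigrid with Multilevel Filtering: A Contact-Free Condition Number Bound for Interior Point Methods in Contact Mechanics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interior-point methods for contact lead to matrices $A=K+J^\top DJ$ with unbounded weights $D$. Petrides et al. precondition them by algebraic multigrid with filtering (AMGF) and bound the condition number by $2(\beta+2+\omega)/(2-\omega)$. Here $\omega$ and $\beta$ are assumed constants that refer to $A$, so the bound may depend on $D$. We remove this dependence when $K$ is positive definite.

For any fixed base solver with which AMGF converges in the absence of contact, we characterize the filter spaces that keep AMGF positive definite for all $D\succeq0$. For these spaces, contact never increases the condition number. Given a convergent Galerkin V-cycle for $K$ with condition number $\kappa_0$, we construct a multilevel filter that gives a condition number at most $\kappa_0$ for every $D\succeq0$, with the smoothing work of one cycle. In three dimensions, for regular coarsening, local smoothers, local surface constraints and diagonal $D$, setup and application have linear cost.

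The original filter lacks this robustness: on a two-block problem with geometric Galerkin multigrid, its condition number is at least $c/h$ for large $D$. We also determine the best constant under the original hypotheses. All results assume exact arithmetic and an exact solve on the filter space.

## 1. Introduction

In an implicit contact simulation by an interior-point (IP) method, each Newton step requires a solve with the stiffness matrix $K$ plus a barrier term $J^\top DJ$. The barrier term acts only near the contact surface, but its weights tend to zero on some constraints and to infinity on others. A multigrid method that works well for $K$ can then fail.

Petrides et al. [1] address this with AMGF, which places an exact solve on the contact degrees of freedom (DOFs) between two applications of a multigrid solver $B$. Their main result [1, Lemma 5.6] is
$$
\kappa(MA)\le \frac{2(\beta+2+\omega)}{2-\omega}, \tag{1.1}
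$$
where $\omega<2$ bounds the spectrum of $BA$, and $\beta$ measures the quality of $B$ on the $A$-orthogonal complement of the filter space. In [1, Remark 5.11], $\beta$ is interpreted as the condition number $\kappa_0$ of multigrid without contact, which would give the bound $2(\kappa_0+3)$. Experiments there support this interpretation, but it is not proved. Both $B$ and the complement change with $D$.

Two lines of earlier work bear on (1.1). The first is two-grid theory. The identity of Falgout, Vassilevski and Zikatanov [2] already yields $\beta/(2-\omega)$, and classical estimates based on the approximation property yield $1+\beta/2$ when $\omega=1$; see [3, 4]. These bounds still contain $\beta$. The second is parameter-robust subspace correction, where the kernel of the penalty is split among the correction spaces. A single large parameter is treated in [5, 6]. Bhattacharjee [7] characterizes robustness of additive methods for several independent weights on a fixed discretization, without uniformity in the mesh size.

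Weights can also be incorporated through the Woodbury formula, as in the capacitance matrix method [8]. Recent examples are the contact preconditioner of Liu et al. [9], which stores selected responses $K^{-1}J^\top y$, and the interface preconditioner of Alshehri [10], which combines a V-cycle with a dense reduced matrix. For $m$ constraints, a direct construction of the full update takes $m$ cycles and a dense $m\times m$ factorization, which in three dimensions is far more than linear work.

Our main result, Theorem 4.3, keeps the AMGF iteration and uses a base solver $B$ that does not depend on $D$. Suppose that $K$ is positive definite and that AMGF converges for $D=0$. If the filter space contains $\operatorname{range}(BJ^\top)$, then
$$
M_D^{-1}=M_0^{-1}+J^\top DJ\qquad\text{for all } D\succeq0 .
$$
Otherwise $M_D$ is indefinite for some $D$. Thus AMGF performs the Woodbury update without forming it, and contact cannot increase the condition number. The theorem contains the setting of (1.1) as the case $J=0$ and gives the optimal constant there, which is at most $(\beta+1)/2$ for $\omega=1$. That constant is a small refinement of classical theory. The main gain is independence of $D$.

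The range condition is inexpensive when $B$ is the descending half of a V-cycle with local smoothers, because a surface load then produces corrections only near the surface on each level. This leads to the bound $\kappa\le\kappa_0$ (Theorem 4.8), at linear cost for regular three-dimensional hierarchies (Theorem 5.2).

Several ingredients of this construction have precedents. Schöberl [11] used domain decomposition to make preconditioned projection onto contact constraints cheap. Multilevel functions attached to a boundary appear in hierarchical extension operators [12], and Hu and Wang [13] leave interface elements uncoarsened in a multigrid method. We also use multilevel generating systems [14] and nested dissection [15]. We have not found the characterization or the linear-cost bound $\kappa\le\kappa_0$ in the literature.

Section 2 fixes the setting. Section 3 shows on a model problem why the filter has to change. Section 4 contains the condition number estimates, Section 5 the operation count, and Section 6 a summary with limitations.

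## 2. Contact problem formulation and interior-point systems

### 2.1. The Newton matrix

After discretization and linearization of the gap, frictionless contact amounts to minimizing $\frac12(Ku,u)-(f,u)$ over $u\in\mathbb R^n$ subject to $Ju+g\ge0$, with $J\in\mathbb R^{m\times n}$. We assume that $K$ is symmetric positive definite (SPD). Eliminating slack and dual variables from an IP Newton step leaves the matrix
$$
A=A_D:=K+J^\top DJ ;
$$
see [1, Section 3]. There $D$ is positive and diagonal. Before Section 5 we allow any symmetric $D\succeq0$.

Let $\mathcal I_c$ be the index set of the nonzero columns of $J$. For $X\succeq 0$, write $\|u\|_X^2=(Xu,u)$. Eigenvalues $\lambda_j$ are numbered in increasing order.

### 2.2. Filtering

Let $P$ have full column rank. Put $\mathbb W=\operatorname{range}(P)$ and $Q=P(P^\top AP)^{-1}P^\top$, so that $QA$ is the $A$-orthogonal projection onto $\mathbb W$. Let $\mathbb V$ be the $A$-orthogonal complement of $\mathbb W$. We assume that both spaces are nonzero; if $\mathbb V=0$, the preconditioner below is $A^{-1}$.

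**Definition 2.1 (AMGF).** For $B\in\mathbb R^{n\times n}$, define $M$ by
$$
I-MA=(I-B^\top A)(I-QA)(I-BA).
$$
Equivalently,
$$
M=B+B^\top-B^\top AB+(I-B^\top A)\,Q\,(I-AB). \tag{2.1}
$$

For symmetric $B$ this is the preconditioner of [1]. The estimate (1.1) is proved there for SPD $B$ under the hypotheses
$$
\|u\|_A^2\le\omega\|u\|_{B^{-1}}^2\quad(u\in\mathbb R^n),\qquad 0<\omega<2, \tag{2.2}
$$
$$
\|v\|_{B^{-1}}^2\le\beta\|v\|_A^2\quad(v\in\mathbb V). \tag{2.3}
$$

**Lemma 2.2 (extreme eigenvalues).** *Let $E=(I-QA)(I-BA)$. Then $\lambda_{\max}(MA)=1$ and*
$$
\lambda_{\min}(MA)=1-\|E\|_A^2=\min_{0\ne v\in\mathbb V}\left(1-\frac{\|(I-B^\top A)v\|_A^2}{\|v\|_A^2}\right).
$$
*Adding to $B$ a matrix with range in $\mathbb W$ does not change $M$.*

*Proof.* The $A$-adjoint of $E$ is $E^*=(I-B^\top A)(I-QA)$, and $I-MA=E^*E$. Since $E$ is singular, the largest eigenvalue of $MA$ is one. The smallest is $1-\|E\|_A^2=1-\|E^*\|_A^2$, and $I-QA$ is the $A$-orthogonal projection onto $\mathbb V$. Finally, $E$ depends on $B$ only through $(I-QA)B$. ∎

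## 3. Linear elasticity model problem

Let $h=2^{-L}\le1/4$, and consider the blocks
$$
\Omega_1=(h,1+h)^2\times(0,1),\qquad \Omega_2=(-1,2)^2\times(-1,0).
$$
They are clamped at $x_3=1$ and $x_3=-1$, respectively, and touch along $\Gamma=(h,1+h)^2\times\{0\}$. Both are isotropic, with fixed Lamé parameters $\mu>0$ and $\lambda\ge0$. On level $l=0,\dots,L$, each block is divided into cubes of side $2^lh$ and carries trilinear elements. The finest meshes match on $\Gamma$. The next ones are staggered, because the upper block is shifted by one fine cell.

The mortar constraints are $(Ju)_i=\int_\Gamma\varphi_i\,(u_3^1-u_3^2)$, where $\varphi_i$ runs over the fine nodal basis on $\overline\Gamma$ and superscripts identify the block. Hence $Ju=0$ exactly when the two normal traces agree.

As in [1], let $B$ be a V-cycle for the full matrix $A$. We take the natural interpolation $T_0$ from level 1 and Galerkin coarse matrices, so that
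$$
B=R+R^\top-R^\top AR+(I-R^\top A)\,Y\,(I-AR), \tag{3.1}
$$
where the coarse correction satisfies $0\preceq Y\preceq T_0(T_0^\top AT_0)^{-1}T_0^\top$. We assume that the smoother $R=N^{-1}$ satisfies
$$
N+N^\top-A\succeq\Lambda:=\operatorname{diag}(K). \tag{3.2}
$$
This holds for one sweep of Gauss–Seidel, $\ell_1$-Jacobi or hybrid $\ell_1$-Gauss–Seidel [16]. Then $0\prec B\preceq A^{-1}$, so (2.2) holds with $\omega=1$, and $M\succeq B$ is SPD.

**Theorem 3.1 (failure of thin filters).** *Let $\delta\in[h,1/2]$ be a multiple of $h$, and suppose that all functions in $\mathbb W$ vanish on the plane $x_3=\delta$. Let $B$ satisfy (3.1) and (3.2). There is $t_0=t_0(h,\delta)$ such that, whenever $D\succeq t_0I$,*
$$
\kappa(MA)\ge c/\delta,
$$
*and every $\beta$ in (2.3) satisfies $\beta\ge c/\delta$. The constant $c>0$ depends only on the Lamé parameters.*

*Proof.* Let $\psi(x_1)=6(x_1-h)^2-6(x_1-h)+1$. On $(h,1+h)$ this function is orthogonal to affine functions, satisfies $|\psi|\le1$, and has $\int\psi^2=1/5$. Define $r\in\mathbb R^n$ by
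$$
(r,u)=\int_{(h,1+h)^2}\psi(x_1)\,u^1_3(x_1,x_2,\delta)\,dx_1\,dx_2 .
$$
Then $P^\top r=0$, so $v=A^{-1}r\in\mathbb V$.

*The exact response.* Let $\psi_h$ be the piecewise linear interpolant of $\psi$ on $h\mathbb Z$. On both blocks take $u=(0,0,\psi_h(x_1)(1-|x_3|))$. Then $Ju=0$ and $\|u\|_A=\|u\|_K\le C$. Since $|\psi-\psi_h|\le3h^2/2\le3/32$, we have $(r,u)\ge1/20$. Therefore
$$
(A^{-1}r,r)\ge(r,u)^2/\|u\|_A^2\ge c. \tag{3.3}
$$

*The coarse response.* Let $z\in\operatorname{range}(T_0)$ satisfy $Jz=0$. For fixed $x_2$, its common normal trace is piecewise linear in $x_1$. Any breakpoint must lie in both $h+2h\mathbb Z$ and $2h\mathbb Z$. These sets are disjoint, so the trace is affine in $x_1$ and orthogonal to $\psi$. Since $\partial_3z_3$ is a component of the strain,
$$
(r,z)=\int_{(h,1+h)^2\times(0,\delta)}\psi\,\partial_3z^1_3\le C\sqrt\delta\,\|z\|_K .
$$
For $D\succeq tI$ we have
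$$
(Yr,r)\le\max_{z\in\operatorname{range}(T_0)}\big\{2(r,z)-\|z\|_K^2-t|Jz|^2\big\}.
$$
As $t\to\infty$, the maximizers remain bounded and their limit points lie in $\ker J$. The right side therefore decreases to the maximum over $\operatorname{range}(T_0)\cap\ker J$, which is at most $C\delta$. After enlarging $C$, we obtain $(Yr,r)\le C\delta$ for $t\ge t_0$.

*The smoother.* Put $x=Rr$. By (3.2), $2(r,x)\ge\|x\|_A^2+\|x\|_\Lambda^2$. This gives $\|x\|_A^2\le2(r,x)$ and $(r,x)\le2\|r\|_{\Lambda^{-1}}^2$. The vector $r$ has $O(h^{-2})$ nonzero entries, each at most $h^2$ in modulus, and $\Lambda_{ii}\ge ch$. Hence $\|r\|_{\Lambda^{-1}}^2\le Ch$.

*Conclusion.* Using (3.1) and $Y\preceq A^{-1}$,
$$
(Br,r)=2(r,x)-\|x\|_A^2+\|r-Ax\|_Y^2\le4(r,x)+2(Yr,r)\le C\delta .
$$
Lemma 2.2, applied to $v$, and (3.3) now give
$$
\lambda_{\min}(MA)\le\frac{2(Br,r)}{(A^{-1}r,r)}\le C\delta .
$$
The Cauchy–Schwarz inequality $(r,v)^2\le(Br,r)\|v\|_{B^{-1}}^2$ gives $\beta\ge(A^{-1}r,r)/(Br,r)\ge c/\delta$. ∎

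The filter of [1] is spanned by the fine basis functions whose supports meet $\Gamma$. For it we can take $\delta=2h$, so $\kappa(MA)\ge c/h$. Without contact, the Gauss–Seidel V-cycle on these meshes has a condition number bounded independently of $h$, by classical theory [17, 18] and Korn's inequality. Thus $\beta$ cannot in general be identified with $\kappa_0$, and adding a fixed number of fine layers to the filter does not help.

The example is consistent with (1.1). It does not cover algebraic interpolation recomputed from $A$, which is used in the experiments of [1].

## 4. AMG with multilevel filtering preconditioner

From now on $B$ and $P$ do not depend on $D$. We write $M_D$ and $Q_D$ for the operators associated with $A_D$. In particular, $M_0$ is AMGF for $K$.

### 4.1. Condition number estimate

**Assumption 4.1 (convergence without contact).** The matrix $M_0$ is positive definite.

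**Assumption 4.2 (range condition).** $\operatorname{range}(BJ^\top)\subseteq\mathbb W$.

**Theorem 4.3 (condition number estimate).** *Let $K$ be SPD.*

*(a) Under Assumptions 4.1 and 4.2, every symmetric $D\succeq0$ satisfies*
$$
M_D^{-1}=M_0^{-1}+J^\top DJ. \tag{4.1}
$$
*Moreover, $\lambda_j(M_0K)\le\lambda_j(M_DA_D)\le1$ for every $j$, and*
$$
\kappa(M_DA_D)\le\kappa(M_0K).
$$

*(b) If Assumption 4.2 fails, then $M_{tI}$ is indefinite for all sufficiently large $t$.*

*(c) Assumption 4.1 holds in each of the following cases, and both bounds are best possible.*

- *If $\rho=\|I-BK\|_K<1$, then $\kappa(M_0K)\le1/(1-\rho^2)$.*
- *If $B$ is SPD and (2.2), (2.3) hold for $D=0$, then*
$$
\kappa(M_0K)\le\frac{s^3}{4s^2-3s-2\beta(s-1)},\qquad s=\max\Big\{\beta,\frac2{2-\omega}\Big\}. \tag{4.2}
$$

The right side of (4.2) equals $\beta^2/(2\beta-1)$ when $\beta\ge2/(2-\omega)$. For $\omega=1$ and $\beta\le2$ it equals $4/(5-\beta)$. Hence for $\omega=1$ it is at most $(\beta+1)/2$, compared with $2(\beta+3)$ in (1.1). Since $K$ is an arbitrary SPD matrix, (4.2) applies to every situation covered by (1.1).

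The proof uses three lemmas. The first replaces $B$ by an equivalent solver that does not interact with the constraints.

**Lemma 4.4 (decoupling).** *Under Assumptions 4.1 and 4.2, there is a matrix $B_\circ$ with*
$$
\operatorname{range}(B-B_\circ)\subseteq\mathbb W,\qquad JB_\circ=0,\qquad B_\circ J^\top=0. \tag{4.3}
$$

*Proof.* We first show that $\operatorname{range}(JP)=\operatorname{range}(J)$. Suppose $P^\top J^\top y=0$, and put $r=J^\top y$ and $x=Br$. Then $x\in\mathbb W$, so $(r,x)=0$ and $Q_0(r-Kx)=-x$. By (2.1),
$$
(M_0r,r)=2(r,x)-\|x\|_K^2+(Q_0(r-Kx),\,r-Kx)=0 .
$$
Assumption 4.1 gives $r=0$. Thus $\ker(JP)^\top=\ker J^\top$, which proves the claim.

Let $H=P(JP)^+J$, where $^+$ denotes the pseudoinverse. Its range lies in $\mathbb W$, and $JH=J$ by the claim. Let $\Theta$ be the Euclidean orthogonal projection onto $\operatorname{range}(J^\top)$, and set
$$
B_\circ=(I-H)\,B\,(I-\Theta).
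$$
Then $JB_\circ=0$ and $B_\circ J^\top=0$. The difference $B-B_\circ=HB(I-\Theta)+B\Theta$ has range in $\mathbb W$ by Assumption 4.2. ∎

**Lemma 4.5 (update identity).** *Under Assumptions 4.1 and 4.2, the identity (4.1) holds.*

*Proof.* By Lemma 2.2 we may replace $B$ by $B_\circ$. Since $A_DB_\circ=KB_\circ$, formula (2.1) becomes
$$
M_D=S+G^\top Q_DG,\qquad S=B_\circ+B_\circ^\top-B_\circ^\top KB_\circ,\qquad G=I-KB_\circ. \tag{4.4}
$$
Neither $S$ nor $G$ depends on $D$. By (4.3), $SJ^\top=0$ and $GJ^\top=J^\top$. Consequently
$$
M_DJ^\top=G^\top Q_DJ^\top,\qquad JM_0=JQ_0G .
$$
The resolvent identity for $P^\top A_DP$ and $P^\top KP$ reads $Q_0-Q_D=Q_DJ^\top DJQ_0$. Therefore
$$
M_DJ^\top DJM_0=G^\top(Q_0-Q_D)G=M_0-M_D .
$$
Multiplying on the right by $M_0^{-1}$ gives $M_D(M_0^{-1}+J^\top DJ)=I$. ∎

The third lemma is a spectral argument of the kind used in [3, 4].

**Lemma 4.6 (optimal constant).** *If $B$ is SPD and (2.2), (2.3) hold for $D=0$, then $M_0$ is SPD and (4.2) holds. For every $\omega\in(0,2)$ and $\beta\ge1/\omega$, equality is attained with $n=2$.*

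*Proof.* Let $\gamma(t)=2/t-1/t^2$. Its tangent at $s$ is
$$
\ell(t)=\frac{4s^2-3s-2t(s-1)}{s^3},
$$
and direct calculation gives
$$
\gamma(t)-\ell(t)=\frac{(t-s)^2\,\big(2t(s-1)-s\big)}{t^2s^3}. \tag{4.5}
$$
Since $s\ge2/(2-\omega)>1$, the function $\ell$ is decreasing, and (4.5) is nonnegative for $t\ge1/\omega$.

Choose $K$-orthonormal eigenvectors $e_j$ of $BK$, with eigenvalues $1/t_j$. By (2.2), $t_j\ge1/\omega$. Let $v=\sum_jc_je_j\in\mathbb V$ with $\sum_jc_j^2=1$. By (2.3), $\sum_jc_j^2t_j\le\beta$, which also shows that $\beta\ge1/\omega$ is necessary. Then
$$
1-\|(I-BK)v\|_K^2=\sum_jc_j^2\,\gamma(t_j)\ge\ell\Big(\sum_jc_j^2t_j\Big)\ge\ell(\beta)\ge\ell(s)>0 .
$$
Lemma 2.2 gives $\kappa(M_0K)\le1/\ell(\beta)$, which is (4.2).

For equality take $K=I$ and $\dim\mathbb V=1$. If $s=\beta$, choose $B=I/\beta$. Otherwise choose $B=\operatorname{diag}(\omega,1/s)$, and let $\mathbb V$ be spanned by a unit vector $(c_1,c_2)$ with $c_1^2/\omega+c_2^2s=\beta$. In this case (4.5) vanishes at both $t=1/\omega$ and $t=s$. In either case $\lambda_{\min}(M_0K)=\ell(\beta)$. ∎

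*Proof of Theorem 4.3.* (a) By Lemma 2.2, $\Delta:=M_0^{-1}-K$ is positive semidefinite. By Lemma 4.5, $M_D^{-1}=A_D+\Delta$. Hence, for $u\ne0$,
$$
1\le\frac{(M_D^{-1}u,u)}{(A_Du,u)}=1+\frac{(\Delta u,u)}{(A_Du,u)}\le1+\frac{(\Delta u,u)}{(Ku,u)}=\frac{(M_0^{-1}u,u)}{(Ku,u)} .
$$
The Courant–Fischer theorem gives the eigenvalue inequalities. Both largest eigenvalues equal one, so the condition numbers are ordered as claimed.

(b) Since $\operatorname{range}(J^\top J)=\operatorname{range}(J^\top)$, there is a vector $e$ for which $BJ^\top Je$ has $K$-distance $d>0$ from $\mathbb W$. For $D=tI$,
$$
\|Ee\|_A=\min_{w\in\mathbb W}\|e-BKe-tBJ^\top Je-w\|_A\ge td-\|e-BKe\|_K ,
$$
whereas $\|e\|_A=O(\sqrt t)$. Thus $\|E\|_A>1$ for large $t$. By Lemma 2.2, $M_{tI}A_{tI}$ then has eigenvalues of both signs.

(c) For $D=0$ we have $\|E\|_K\le\rho$, so Lemma 2.2 gives the first bound. It is attained by $K=I$ and $B=(1-\rho)I$. The second bound is Lemma 4.6. ∎

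### 4.2. Multilevel filtering for contact problems

Consider a Galerkin hierarchy for $K$, geometric or algebraic, with levels $l=0,\dots,L$. The interpolation $T_l$ maps level $l+1$ to level $l$ and has full column rank. Set
$$
K_0=K,\qquad K_{l+1}=T_l^\top K_lT_l,\qquad \Pi_0=I,\qquad \Pi_{l+1}=\Pi_lT_l .
$$
Let $R_l$ be the presmoother on level $l$, with $R_L=K_L^{-1}$. The descending half of the V-cycle is the linear map $F$ given by
$$
r_0=r,\qquad x_l=R_lr_l,\qquad r_{l+1}=T_l^\top(r_l-K_lx_l),\qquad Fr=\sum_{l=0}^L\Pi_lx_l. \tag{4.6}
$$

The matrix $I-FK$ is the product of the factors $I-\Pi_lR_l\Pi_l^\top K$, with the finest acting first. The last factor is a $K$-orthogonal projection. The usual symmetric V-cycle therefore satisfies $I-B_VK=(I-F^\top K)(I-FK)$, that is,
$$
B_V=F+F^\top-F^\top KF .
$$
We assume that this cycle converges, which means that $B_V$ is SPD. Since $I-FK$ is singular, $\lambda_{\max}(B_VK)=1$. Thus
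$$
\kappa_0:=\kappa(B_VK)=1/\lambda_{\min}(B_VK).
$$

**Definition 4.7 (multilevel filter).** Start with $C_0=\mathcal I_c$. For $l<L$:

- choose an index set $Z_l\supseteq C_l$ such that $R_l$ maps vectors supported in $C_l$ to vectors supported in $Z_l$;
- let $C_{l+1}$ be the union of the supports of $T_l^\top e_i$ and $T_l^\top K_le_i$ over $i\in Z_l$, where $e_i$ now denotes a coordinate vector.

Let $Z_L$ contain all coarsest DOFs. The *generators* are the vectors $\Pi_le_i$ with $i\in Z_l$ and $0\le l\le L$. The columns of $P$ are a basis of their span.

For Jacobi and $\ell_1$-Jacobi smoothing one can take $Z_l=C_l$. For a polynomial smoother of fixed degree, a fixed number of layers of graph neighbors suffices. For a sweep of Gauss–Seidel or hybrid $\ell_1$-Gauss–Seidel, one can take $Z_l=C_l$ if the DOFs in $C_l$ are relaxed last. In that case $\kappa_0$ refers to the cycle with this ordering.

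**Theorem 4.8 (contact-free bound).** *Let $K$ be SPD and let the V-cycle $B_V$ converge. Take $B=F$ and the filter of Definition 4.7. Then, for every symmetric $D\succeq0$, the matrix $M_D$ is SPD and*
$$
\lambda_j(B_VK)\le\lambda_j(M_DA_D)\le1\quad\text{for all }j,\qquad \kappa(M_DA_D)\le\kappa_0 .
$$

*Proof.* By (2.1),
$$
M_0=B_V+(I-F^\top K)Q_0(I-KF)\succeq B_V .
$$
So Assumption 4.1 holds, and $\lambda_j(M_0K)\ge\lambda_j(B_VK)$.

Let $r\in\operatorname{range}(J^\top)$, so that $r_0$ is supported in $C_0$. If $r_l$ is supported in $C_l$, then $x_l$ is supported in $Z_l$, and for $l<L$ the residual $r_{l+1}$ is supported in $C_{l+1}$. By induction, every term $\Pi_lx_l$ in (4.6) lies in $\mathbb W$. This is Assumption 4.2, and Theorem 4.3(a) applies. ∎

**Remark 4.9 (comparison at equal smoothing work).** One application of $M_D$ uses $F$ and $F^\top$ once each, which is the smoothing work of one V-cycle. The method of [1] uses two cycles. With two cycles and two filter solves we can apply $2M_D-M_DA_DM_D$. The eigenvalues of the resulting preconditioned matrix are $1-(1-\lambda_j(M_DA_D))^2$, so its condition number is at most
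$$
\frac{\kappa_0^2}{2\kappa_0-1}\le\frac{\kappa_0+1}{2}.
$$
This is less than a quarter of the value $2(\kappa_0+3)$ anticipated in [1].

**Remark 4.10 (where the weights enter).** Define $F_\circ$ by computing (4.6) and then omitting, in the final sum, the entries of each $x_l$ that belong to $Z_l$. The range of $F-F_\circ$ lies in $\mathbb W$, and the proof above shows that $F_\circ J^\top=0$. Also, the columns of $\Pi_l^\top J^\top$ are supported in $C_l$ by induction, so $JF_\circ=0$. Thus (4.4) holds with $B_\circ=F_\circ$. In this form $D$ enters only through $P^\top A_DP$. The hierarchy and the smoothers stay fixed throughout the IP iteration.

**Remark 4.11 (other contact terms).** Theorem 4.8 needs no inf-sup condition, no matching of meshes and no assumption on the active set. It applies to any symmetric positive semidefinite term supported on $\mathcal I_c\times\mathcal I_c$, including penalty and augmented Lagrangian terms. To see this, take $J$ to be the restriction to $\mathcal I_c$.

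## 5. Computational cost

The generators extend into the volume, so it is not immediate that the filter solve has the cost of a two-dimensional problem. We prove this under the following assumption. Put $h_l=2^lh$.

**Assumption 5.1 (regular hierarchy).** There is a constant $c_0$, independent of $h$, with the following properties.

1. We have $1/c_0\le h_L\le c_0$ and $n\ge h^{-3}/c_0$. Each DOF on each level has a position in a fixed ball of radius $c_0$ in $\mathbb R^3$. Any ball of radius $h_l$ contains the positions of at most $c_0$ DOFs of level $l$.
2. The matrices $K_l$ and $T_l$ couple only DOFs at distance at most $c_0h_l$. Applying $R_l$ or $R_l^\top$ costs $O(h_l^{-3})$ operations. For $l<L$, each DOF in $Z_l$ is within $c_0h_l$ of a DOF in $C_l$.
3. The surface $\Gamma$ lies in the fixed ball and is the image of a fixed finite union of triangles under a $c_0$-bi-Lipschitz map. The matrix $J$ has at most $c_0h^{-2}$ rows, and the DOFs in each row lie within $c_0h$ of one point of $\Gamma$.

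The meshes of Section 3, with any of the smoothers listed after Definition 4.7, satisfy this assumption.

**Theorem 5.2 (linear cost).** *Consider the preconditioner of Theorem 4.8 under Assumption 5.1, with the hierarchy and the sets $Z_l$ given. For every diagonal $D\succeq0$:*

- *the filter has dimension $O(h^{-2})$;*
- *its matrix can be assembled and factored in $O(n)$ operations, and the factor has $O(h^{-2}\log h^{-1})$ entries;*
- *one application of $M_D$ costs $O(n)$ operations.*

*Consequently, preconditioned conjugate gradients reduce the energy norm of the error by a factor $\varepsilon\in(0,1)$ in $O\big(n\sqrt{\kappa_0}\log(2/\varepsilon)\big)$ operations, including this setup. No constant depends on $h$ or $D$.*

*Proof.* *Location of the generators.* Passing from $Z_l$ to $Z_{l+1}$ increases the distance from $\Gamma$ by at most $4c_0h_l$, for $l+1<L$. Summing a geometric series shows that $Z_l$ lies within $Ch_l$ of $\Gamma$. For $l=L$ this holds because $h_L\ge1/c_0$.

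Similarly, a generator of level $l$ is supported within $Ch_l$ of its position. The matrix $A_D$ couples only DOFs at distance $O(h)$. Hence two generators of levels $k$ and $l$ can have a nonzero $A_D$-inner product only if their positions are within $C(h_k+h_l)$. We call such generators *coupled*.

*Reduction to the plane.* Choose a linear map $\mathbb R^3\to\mathbb R^2$ that is injective on the plane of each triangle in Assumption 5.1. Composing it with the inverse parametrization gives a Lipschitz map $\pi:\Gamma\to\mathbb R^2$ that is bi-Lipschitz on each of finitely many patches. For a generator $\phi$, let $p_\phi$ be the image under $\pi$ of a point of $\Gamma$ nearest to its position.

A planar square of side $h_l$ contains at most $C$ points $p_\phi$ of level $l$, counted with multiplicity. Indeed, its preimage in each patch has diameter $O(h_l)$. It follows that $|Z_l|\le Ch_l^{-2}$, so there are $O(h^{-2})$ generators in total.

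To each generator $\phi$ of level $l$ attach the closed axis-parallel square $\Sigma_\phi$ with center $p_\phi$ and side $c_1h_l$. Choose the constant $c_1\ge1$ so large that coupled generators have intersecting squares. A segment of length $a$ meets at most
$$
C(1+a/h_l) \tag{5.1}
$$
squares of level $l$.

*Assembly.* For a generator $\phi$ of level $l$, interpolate to the finest level, multiply by $A_D$, and restrict to the levels $k\le l$. All vectors involved are supported within $Ch_l$ of the position of $\phi$, so this costs $O(8^l)$ operations. By symmetry, these computations give the entire Gram matrix of the generators. The total work is
$$
C\sum_{l=0}^Lh_l^{-2}8^l=Ch^{-2}\sum_{l=0}^L2^l=O(h^{-3}).
$$

*Factorization.* Enclose all $\Sigma_\phi$ in an open square of side $O(1)$, and subdivide it dyadically. Assign $\phi$ to the smallest open dyadic square containing $\Sigma_\phi$. Eliminate generators in an order in which descendants precede ancestors.

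The Gram matrix is positive semidefinite. A zero pivot therefore comes with a zero row, and it identifies a generator in the span of those already retained. We discard such generators; the remaining ones form $P$.

Let $X$ be a dyadic square of side $a\ge h$. A generator assigned to $X$ has $h_l\le a$, and its square meets one of the two midlines of $X$. By (5.1), there are at most $Ca/h$ such generators.

Generators assigned to disjoint dyadic squares are not coupled. Any path through eliminated generators that starts at $X$ therefore stays among $X$ and its descendants until its last step. So the frontal matrix of $X$ involves only the generators assigned to $X$ and those assigned to proper ancestors whose squares meet $X$. The latter squares meet $\partial X$. Summing (5.1) over all levels shows that the frontal matrix has order at most $C(a/h+L)$.

There are $O(a^{-2})$ dyadic squares of side $a$. Summing over the dyadic sizes $h\le a\le C$, the elimination costs
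$$
C\sum_aa^{-2}\,\frac ah\Big(\frac ah+L\Big)^2\le C\big(h^{-3}+L^2h^{-2}\big)=O(h^{-3}),
$$
because $L=O(\log h^{-1})$. The number of entries in the factor is at most
$$
C\sum_aa^{-2}\,\frac ah\Big(\frac ah+L\Big)=O(h^{-2}\log h^{-1}).
$$

*Application.* Each of $F$, $F^\top$, $P$ and $P^\top$ is applied in one pass through the hierarchy, at cost $O(h^{-3})=O(n)$. Products with $A_D$ and the triangular solves fit within the same bound. The last assertion follows from Theorem 4.8 and the standard conjugate gradient estimate. ∎

## 6. Conclusions

For positive definite $K$ and a fixed base solver with which AMGF converges without contact, one range condition decides whether AMGF remains positive definite for all barrier weights. When it holds, no eigenvalue of the preconditioned matrix falls below its contact-free counterpart. The descending half of a V-cycle satisfies the condition with a filter that follows the contact surface through all levels.

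For regular three-dimensional hierarchies with bounded $\kappa_0$, every IP Newton system can thus be solved to a fixed relative accuracy in $O(n)$ operations. On the model problem with geometric multigrid, the lower bound $c/h$ for the original method is replaced by the upper bound $\kappa_0$.

The multilevel filter is larger than the original one, by a bounded factor when the latter has dimension of order $h^{-2}$. We have not measured this factor, run numerical experiments or analyzed rounding errors. Singular or indefinite $K$ is not covered. Bound constraints on all displacements, as in [1, Remark 3.1], would have to be absorbed into $K$, and $\kappa_0$ would then refer to the modified matrix.
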